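# Limits of matrix design in 1-bit compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1-bit compressed sensing, the direction of a sparse vector in $\mathbb R^N$ is recovered from the signs of $M=\alpha N$ linear measurements. Xu and Kabashima analyzed $l_1$-based recovery with Gaussian matrices and suggested Bayesian inference and matrix design as ways to improve it. We determine the limit of such improvements, up to a universal constant factor, for noiseless non-adaptive measurements of Bernoulli–Gaussian signals of density $\rho\le 1/2$. As $N\to\infty$, the smallest mean square error over all matrices and recovery schemes is of order
$$\min\{1,\ (1-\alpha/h(\rho))_+^3+(\rho/\alpha)^2\},$$
where $h$ is the binary entropy. The matrices we construct have entries of widely different sizes, and some such feature is necessary. With delocalized rows, as in Gaussian and spatially coupled matrices, every recovery scheme has error at least of order $\min\{1,(h(\rho)/\alpha)^6\}$. At $\alpha=h(\rho)$ and $\rho\to0$, their error therefore stays bounded away from zero, while the optimal error decays as $1/\log^2(1/\rho)$.

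## 1. Introduction

Compressed sensing (CS) uses sparsity to reconstruct a signal from few linear measurements. In *1-bit CS*, introduced by Boufounos and Baraniuk [1], only the sign of each measurement is kept. The number $M$ of measurements is then also the number of stored bits. It is natural to ask how much accuracy these bits can provide.

Xu and Kabashima [2] studied this question for signals with a fraction $\rho$ of nonzero Gaussian entries. They evaluated the mean square error (MSE) of $l_1$-based recovery with a Gaussian matrix by the replica method. Their paper closes by proposing Bayesian inference and matrix design, which had been successful in standard CS [3], as routes to better performance.

The Bayesian route is well understood for Gaussian matrices. The optimal MSE was computed in [4], and formulas of this kind were proved in [5]. Spatially coupled matrices allow message passing to reach the same MSE [6]. The sparse limit was analyzed in [7] for amplitudes taking finitely many values. When all nonzero entries have the same modulus, the formula of [7] places the recovery threshold at the entropy of the support.

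Less is known when the matrix can be chosen freely. Counting the regions of a hyperplane arrangement gives lower bounds on the error [8, 9]. Recovering all $K$-sparse unit vectors to accuracy $\epsilon$ requires $\Omega(K\log(N/K)+K/\epsilon)$ measurements [10], and Gaussian matrices match this up to logarithmic factors [9, 11]. Other designs spend one group of measurements on the support and another on the amplitudes [12, 13]. Li [14] used very heavy-tailed matrices to recover the signed support from about $12.3K\log N$ measurements. All these results leave at least a constant factor in $M$ undetermined. For very sparse signals, such a factor can separate an error of order one from a vanishing error.

Here we determine the optimal MSE in the model of [2] up to a constant factor in the error, with no slack in $M$. The main part is a construction. It uses almost the full bit of each measurement, it avoids spending bits on locating entries too small to matter, and it reads the amplitudes from the same measurements that reveal the support. To our knowledge, no earlier design attains the resulting curve. We also show that delocalized matrices, including the seeded matrices of [3], cannot attain it.

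Section 2 fixes the model and states the main theorem. Section 3 gives the lower bounds, and section 4 gives the matrices and the recovery algorithm. Section 5 is a summary. The longer derivations are in the appendices.

## 2. Problem setup

The entries of the signal $x^0\in\mathbb R^N$ are independent with distribution
$$P(x)=(1-\rho)\delta(x)+\rho\,\frac{e^{-x^2/2}}{\sqrt{2\pi}},\qquad 0<\rho\le\tfrac12. \tag{1}$$
We observe $y=\mathrm{sign}(\Phi x^0)$, where $\Phi$ is any real $M\times N$ matrix chosen in advance and $M=\lfloor\alpha N\rfloor$. We set $\mathrm{sign}(0)=+1$, so that each measurement is one bit. A recovery scheme maps $y$ to a unit vector $\hat x$. As in [2], its performance is
$$\mathrm{MSE}=\mathbb E\,\big|\hat x-x^0/|x^0|\big|^2 .$$
Here $|\cdot|$ is the Euclidean norm, and the direction of the zero vector is any fixed unit vector. Let $\mathrm{MSE}^*_N(\alpha,\rho)$ be the infimum over all matrices and recovery schemes. Randomizing either does not lower this infimum.

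Entropies and $\log$ are to base 2. We write $L=\log(1/\rho)\ge1$ and $h=h(\rho)$ for the binary entropy, so that
$$\rho L\le h\le\rho(L+2)\le 3\rho L. \tag{2}$$
The letters $c,C$ and the notation $O(\cdot)$ refer to positive universal constants, which may change from line to line.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $0<\rho\le1/2$ and $\alpha>0$,*
$$cF\le\liminf_{N\to\infty}\mathrm{MSE}^*_N(\alpha,\rho)\le\limsup_{N\to\infty}\mathrm{MSE}^*_N(\alpha,\rho)\le CF,$$
*where*
$$F=\min\Big\{1,\ \Big(1-\frac{\alpha}{h(\rho)}\Big)_+^3+\Big(\frac\rho\alpha\Big)^2\Big\}.$$

We abbreviate $\delta=1-\alpha/h$. We will also use the elementary inequality
$$\big|u/|u|-v/|v|\big|\le 2|u-v|/|v|. \tag{3}$$

## 3. Performance limits

### 3.1. Arbitrary matrices

The term $(\rho/\alpha)^2$ follows from the counting argument of [8, 9]. Condition on the support, and suppose its size is $k\ge\rho N/2$, which has probability tending to one. The direction of $x^0$ is then uniform on a sphere in $\mathbb R^k$.

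Outside a null set, $y$ takes at most $2(e(M+k)/k)^k$ values, since this bounds the number of regions cut out by $M$ hyperplanes. For $\epsilon<1$, the points of the sphere within distance $\epsilon$ of a given unit vector have measure at most $\epsilon^{k-1}$. With $\epsilon^{-1}=2e(1+2\alpha/\rho)$, the error is therefore at most $\epsilon$ with probability at most $2^{1-k}/\epsilon\to0$. Hence
$$\liminf_N \mathrm{MSE}^*_N\ge c\min\{1,(\rho/\alpha)^2\}. \tag{4}$$

The cubic term is a rate–distortion bound. Let $A$ and $E$ be events determined by random variables $X$ and $W$, respectively. By data processing, $I(X;W)$ is at least $\mathbb P(A)$ times the divergence between Bernoulli laws with parameters $\mathbb P(E|A)$ and $\mathbb P(E)$. Thus
$$I(X;W)\ge \mathbb P(A)\Big(\mathbb P(E|A)\log\frac1{\mathbb P(E)}-1\Big). \tag{5}$$
Put $w=\sqrt{\rho N}\,\hat x$. Since $\mathbb E(|x^0|-\sqrt{\rho N})^2\le \mathrm{Var}(|x^0|^2)/(\rho N)\le3$, we have
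$$\mathbb E|w-x^0|^2\le2\rho N\,\mathrm{MSE}+6. \tag{6}$$

Assume $\delta\ge8/L$, set $t=\delta/7$, and suppose that $\mathrm{MSE}\le t^3/3$. Let $(X,W)=(x^0_i,w_i)$ for a uniformly random index $i$. Independence of the entries gives $NI(X;W)\le I(x^0;y)\le M$.

For large $N$, (6) and Markov's inequality give $\mathbb P(|X-W|>t)\le\rho t$. With $A=\{X\ne0\}$ and $E=\{|W|>t\}$, it follows that $\mathbb P(E|A)\ge1-3t$ and $\mathbb P(E)\le2\rho$. Then (5) yields $\alpha\ge\rho(L-2-3tL)$. By (2), this implies $\delta\le4/L+3t<\delta$, a contradiction. Therefore
$$\liminf_N \mathrm{MSE}^*_N\ge c\,\delta^3\qquad\text{if }\delta\ge8/L. \tag{7}$$
If $0<\delta<8/L$, then $\alpha\le3\rho L$, so $\delta^3\le C\min\{1,(\rho/\alpha)^2\}$. Together, (4) and (7) prove the lower bound of Theorem 1.

The proof of (7) applies to any encoding of $x^0$ into $M$ bits. For $\delta\ge8L^{-2/3}$ we also have $F\le C\delta^3$. In that range, Theorem 1 therefore says that sign measurements are within a constant factor of the best unrestricted $M$-bit encoder.

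### 3.2. Delocalized matrices

A sequence of matrices with nonzero rows $\Phi_\mu$ is *delocalized* if
$$\max_{\mu,i}|\Phi_{\mu i}|/|\Phi_\mu|\to0\qquad(N\to\infty).$$
Partial Hadamard matrices are delocalized. So, almost surely, are Gaussian matrices and spatially coupled Gaussian matrices with a fixed number of blocks of size proportional to $N$.

**Theorem 2.** *Fix $0<\rho\le1/2$ and $\alpha>0$. For every delocalized sequence of matrices and all recovery schemes,*
$$\liminf_{N\to\infty}\mathrm{MSE}\ge c\min\{1,(h(\rho)/\alpha)^6\}.$$

The reason is that entries of modulus below $t$ affect a delocalized measurement with probability only of order $t^{3/2}$, while locating them takes of order $t\rho LN$ bits. The proof is in appendix A.

At $\alpha=h$, Theorem 1 gives an MSE of order $L^{-2}$. By Theorem 2, delocalized matrices need $\alpha\ge cL^{1/3}h$ to reach this accuracy when $\rho$ is small. Matrix design thus saves an unbounded factor in the number of measurements as $\rho\to0$.

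## 4. Priority-based measurements and signal recovery

### 4.1. Two tools

A *priority list* is a finite sequence of linear forms $(\ell_0,\ell_1,\dots)$. Its output on $x$ is the sign of the first nonzero value $\ell_j(x)$, or $+1$ if there is none.

For each fixed $x$, this output equals $\mathrm{sign}(\sum_j\epsilon^j\ell_j(x))$ for all sufficiently small $\epsilon>0$. By dominated convergence, the mean square error of a scheme using finitely many lists is a limit of errors obtained with the same number of ordinary rows. We may therefore use lists as measurements. This is the familiar representation of decision lists by threshold functions. The matrices of [14] behave like random priority lists in the limit of very heavy tails.

The second tool is Hanneke's optimal bound for learning without noise [15]. For a class of VC dimension $k$, there is a rule that, given $r$ independent examples labelled by a member of the class, returns a predictor whose error is at most $C(k+\beta)/r$ with probability at least $1-e^{-\beta}$. We use it in the following form.

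**Lemma 1.** *Let $\mathcal W\subset\mathbb R^k$ and $\beta>0$. Suppose we observe $r$ independent vectors $a$ from a known distribution, with labels $\mathrm{sign}(a\cdot w)$ for an unknown $w\in\mathcal W$. There is an estimator $u\in\mathcal W$ such that, with probability at least $1-e^{-\beta}$,*
$$\mathbb P_a\big(\mathrm{sign}(a\cdot u)\ne\mathrm{sign}(a\cdot w)\big)\le C(k+\beta)/r .$$

*Proof.* These halfspaces have VC dimension at most $k$. Choose $u\in\mathcal W$ whose disagreement probability with Hanneke's predictor is within $1/r$ of the infimum, and apply the triangle inequality. ∎

### 4.2. Many measurements

For $\alpha\ge24h$, a superset of the support can be found with separate measurements, as in [12, 13].

Put $K=\rho N$ and draw $\lceil8K\ln(1/\rho)\rceil$ pools, each containing every index independently with probability $1/K$. For each pool $T$, measure the two lists $(\pm\sum_{i\in T}x_i,\ \sum_ix_i)$. Almost surely, the two outputs agree exactly when $T$ misses the support. Delete all indices in such pools. The remaining set $S'$ contains the support.

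Suppose the support is nonempty and has at most $2K$ elements, which has probability tending to one. Since $e^{-2}>1/8$, for large $N$ a given zero entry survives with probability at most $\rho$. Two given zero entries both survive with probability at most $\rho^2$. Hence $\mathbb E|S'|^2\le CK^2$ for every such support.

The pools use at most $M/2$ rows. Take the other rows to be standard Gaussian, and apply Lemma 1 on the unit sphere of $\mathbb R^{S'}$ with $\beta=K$. For Gaussian rows, the disagreement probability is the angle divided by $\pi$. This gives
$$\limsup_N\mathrm{MSE}^*_N\le C(\rho/\alpha)^2\qquad(\alpha\ge24h). \tag{8}$$

### 4.3. A design below the entropy of the support

The remaining range rests on a finite construction.

**Proposition 1.** *There are universal constants $c_1,L_0,C>0$ with the following property. If $L\ge L_0$ and $L^{-2/3}\le t\le1$, there are an $m\times n$ matrix with $m\le(1-c_1t)\rho Ln$ and an estimator $\tilde x$, based on its sign measurements, such that*
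$$\mathbb E|\tilde x-x|^2\le Ct^3\rho n$$
*for $x\in\mathbb R^n$ with independent entries drawn from (1).*

This implies the upper bound of Theorem 1. By (8) we may assume $\alpha<24h$, so that $\rho/\alpha\ge1/(72L)$. If $L<L_0$ or $\delta>c_1$, then $F\ge c$, and the bound $\mathrm{MSE}\le4$ suffices.

Otherwise take $t=\max\{\delta/c_1,L^{-2/3}\}$. Then $m/n\le\alpha$ and $t^3\le CF$. Apply the proposition to $\lfloor N/n\rfloor$ disjoint blocks, estimate the leftover entries by zero, and normalize. Since $|x^0|^2\ge\rho N/2$ with probability tending to one, (3) gives $\limsup_N\mathrm{MSE}\le Ct^3$.

**Parameters.** Choose a large constant $\Lambda$ and then a small constant $\eta>0$ such that
$$(1+\Lambda)(e^{-\Lambda/2}+8\eta)\le10^{-5}. \tag{9}$$
Set
$$\lambda=\frac{0.01}{\Lambda+4},\qquad \kappa=10^{-4}\lambda,\qquad c_1=\kappa\eta/4 .$$
From now on, $L$ is large in terms of these constants.

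A block consists of $J=\lceil L^6/(\rho V)\rceil$ *cells*, each with $V=\lceil2^{\kappa L}\rceil$ coordinates. Put
$$n=JV,\qquad K=\rho n\in[L^6,L^6+1],\qquad m=\lfloor(1-c_1t)KL\rfloor,\qquad s=\lceil\eta tK/2\rceil .$$
Note that $0.99KL\le m\le KL$. For a cell $c$, write $z_c=\sum_{i\in c}x_i$.

**Measurements.** The $m$ lists are independent. Within each list, draw independent fair signs $\sigma_c,\tau_i$ and standard Gaussians $g_c$. The forms $\ell_1,\dots,\ell_J$ are the $\sigma_cz_c$, in a uniformly random order. The head $\ell_0$ is of one of three types, with independent weights $b_c$.

- *Plain*, with probability $1-2\lambda$: $\ell_0=0$.
- *Locating*, with probability $\lambda$: $\ell_0=\sum_cb_cg_c\sum_{i\in c}\tau_ix_i$. Here $b_c=1$ with probability $1/K$, $b_c=t$ with probability $\Lambda/K$, and $b_c=0$ otherwise. A cell drawn in the first case is called *selected*.
- *Comparing*, with probability $\lambda$: $\ell_0=\sum_cb_cg_cz_c$. Here $b_c=1$ with probability $1/K$, and $b_c=0$ otherwise.

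In a plain measurement, every occupied cell is equally likely to decide the output, whatever its amplitude. When a head meets no occupied cell, the rest of the list takes over, so the bit is still used.

Only locating measurements depend on positions inside cells. Their terms of weight $t$ mask entries much smaller than $t$. The positions of those entries can then be left undetermined, which is the source of the saving $c_1tKL$ in $m$.

### 4.4. Recovery algorithm

Let $k$ be the number of nonzero entries of $x$. We call $x$ *typical* if the following hold.

1. No cell contains two nonzero entries.
2. Both $k$ and $|x|^2$ lie within $K/L$ of $K$, and $\sum_ix_i^4\le4K$.
3. All nonzero entries have modulus in $[L^{-9},L^{1/4}]$.
4. At least $s$ nonzero entries have modulus at most $\eta t$.
5. Each of the ranges $(0,\frac12)$, $[\frac12,1]$ and $(1,\infty)$ contains the moduli of at least $0.29k$ entries.

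Union bounds for conditions 1 and 3, and Chebyshev's inequality for the others, show that $x$ is typical with probability $1-O(L^{-2})$. For typical $x$, let $S$ be the set of occupied cells and $\Sigma=\{(c,\mathrm{sign}\,z_c):c\in S\}$ its signed version.

Partition the real line into intervals of length $\Delta=L^{-11}$. Take a typical $x'$ and a set $R$ of $s$ of its occupied cells with $|z'_c|\le\eta t$. The *box* generated by $(x',R)$ consists of all vectors such that:

- each occupied cell of $x'$ contains exactly one nonzero entry, and the other cells contain none;
- that entry lies in the same interval as the entry of $x'$;
- it has the same position as in $x'$, unless its cell belongs to $R$.

There are finitely many boxes, and all members of a box have the same signed cells. A box is *compatible* if each observed bit is produced by some member of the box. The member may differ from bit to bit.

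> **Algorithm 1. Recovery of one block**
>
> 1) **Cells.** Find a compatible box with the fewest occupied cells, and take its signed cells as the estimate of $\Sigma$.
>
> 2) **Positions.** In each estimated cell $c$, choose the coordinate $j$ maximizing $T_j=\sum y\,\mathrm{sign}(g_cz_c)\tau_j$. The sum is over the locating measurements in which $c$ is selected, and $\mathrm{sign}\,z_c$ is taken from step 1.
>
> 3) **Amplitudes.** Keep the comparing measurements whose heads contain exactly two estimated cells. From them, compute a vector $\tilde z$ of norm $\sqrt K$ as in appendix D.
>
> 4) **Output.** Place $\tilde z_c$ at the chosen position of cell $c$. If a step is undefined, output any vector of norm $\sqrt K$.

In the next three lemmas, $x$ is a fixed typical signal and the randomness is that of the design. They are proved in appendices B, C and D.

**Lemma 2.** *Step 1 returns $\Sigma$ with probability at least $1-e^{-cL}$.*

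**Lemma 3.** *When run with the true $\Sigma$, step 2 locates all entries of modulus at least $4\sqrt\Lambda\,t$ with probability at least $1-e^{-cL}$.*

**Lemma 4.** *When run with the true $S$, step 3 satisfies $\mathbb E|\tilde z-z|^2\le CK/L^2$.*

*Proof of Proposition 1.* A misplaced entry contributes $\tilde z_c^2+z_c^2\le2(\tilde z_c-z_c)^2+3z_c^2$ to the squared error. Hence, when $x$ is typical and the events of Lemmas 2 and 3 occur,
$$|\tilde x-x|^2\le2|\tilde z-z|^2+3\sum_{i:\,|x_i|<4\sqrt\Lambda t}x_i^2 ,$$
where $\tilde z$ is computed from the true $S$. The right-hand side contributes at most $CK(L^{-2}+t^3)$ to the expectation.

The remaining event has probability $O(L^{-2})$. On it we use
$$|\tilde x-x|^2\le6K+2(|x|^2-2K)_+,\qquad \mathbb E(|x|^2-2K)_+\le\frac{\mathrm{Var}(|x|^2)}{4K}\le1 .$$
Since $L^{-2}\le t^3$, the total is at most $CKt^3$. Finally, fix a realization of the design that does at least as well as the average, and replace its lists by ordinary rows as in section 4.1. ∎

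## 5. Summary

We have determined, up to universal constants, the smallest MSE of noiseless non-adaptive 1-bit CS for Bernoulli–Gaussian signals with $\rho\le1/2$. Two obstacles account for it: the number of bits and the number of regions of a hyperplane arrangement. Delocalized matrices face a third obstacle, because they respond too weakly to small entries. For very sparse signals, matrix design therefore improves on Bayes-optimal recovery from Gaussian measurements by an unbounded factor.

The construction establishes a limit and is not meant for direct use. Its constants are large, so it gives no numerical improvement at the densities plotted in [2]. Its rows have a very large dynamic range, and we claim no robustness to noise. At fixed $\alpha$ and $\rho$, the block scheme decodes in time linear in $N$, but step 1 is an exhaustive search within each block. Natural next problems are to find a fast replacement for that step and to determine the optimal curve when the dynamic range is limited.

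## Appendix A. Proof of Theorem 2

We reveal the large entries to the decoder, a device also used for linear measurements in [16]. Fix $0<t\le1/16$ and let $U_i=x_i^0\mathbf 1\{|x_i^0|>t\}$. For a standard Gaussian $g$, put $v=\mathbb E[g^2;|g|\le t]\le t^3$.

By Lindeberg's theorem, uniformly in $\mu$, the pair
$$(Z_\mu,Z'_\mu)=\frac{(\Phi_\mu\cdot U,\ \Phi_\mu\cdot(x^0-U))}{|\Phi_\mu|\sqrt{\rho v}}$$
converges in law to independent centered Gaussians with variances $(1-v)/v$ and $1$. The law of the discrete pair $(\lfloor Z_\mu\rfloor,y_\mu)$ thus converges in total variation. Since $y_\mu$ is binary, $H(y_\mu\mid\lfloor Z_\mu\rfloor)$ converges as well.

In the limit, each value of $\lfloor Z_\mu\rfloor$ has probability at most $t^{3/2}$. Given the value $j$ or $-j-1$, with $j\ge0$, the bit $y_\mu$ differs from $\mathrm{sign}\,Z_\mu$ with probability at most $\mathbb P(g>j)$. The series $\sum_{j\ge0}h(\mathbb P(g>j))$ converges, so for large $N$,
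$$H(y\mid U)\le Ct^{3/2}M. \tag{A.1}$$

Let $w=\sqrt{\rho N}\hat x$. Let $(X,W)$ be $(x_i^0,w_i)$ for a uniform index $i$, conditioned on $U_i=0$. That event has probability at least $1/2$. Independence of the entries gives
$$H(y\mid U)\ge\sum_iI(x_i^0;y\mid U)\ge\sum_iI(x_i^0;w_i\mid U_i)\ge\tfrac N2I(X;W). \tag{A.2}$$

Suppose $\mathrm{MSE}\le10^{-4}t^3$. For large $N$, (6) gives $\mathbb P(|X-W|>t/4)\le\rho t/100$. For $A=\{|X|>t/2\}$ and $E=\{|W|>t/4\}$, we obtain
$$\mathbb P(A)\ge\rho t/3,\qquad \mathbb P(E|A)\ge0.97,\qquad \mathbb P(E)\le2\rho t\le\rho/8 .$$
Then (5) gives $I(X;W)\ge\rho tL/4$. With (A.1), (A.2) and (2), this forces $\sqrt t\ge c_0h/\alpha$ for a universal $c_0>0$.

Choose $t=\min\{1/16,(c_0h/2\alpha)^2\}$, which violates this inequality. Hence $\mathrm{MSE}>10^{-4}t^3$ for all large $N$. ∎

## Appendix B. Recovery of the occupied cells

The signal $x$ belongs to a box, and that box is compatible. It therefore suffices to exclude all boxes with $k'\le k$ cells and signed cells $\Sigma'\ne\Sigma$. For each such box, fix a generating pair $(x',R)$ and let $S'$ be its set of cells. Put
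$$a=|S\cap S'|,\qquad r=|\Sigma\cap\Sigma'|\le a,\qquad \nu=k+k'-2r,\qquad q=\frac{\nu}{k+k'} .$$

Consider a plain measurement and the first cell of $S\cup S'$ in its order. If that cell is not in $S\cap S'$, the outputs on $x$ and $x'$ are independent fair signs. If it is, they agree exactly when the two signed cells agree. The probability of agreement is thus
$$\frac12\Big(1+\frac{r-(a-r)}{k+k'-a}\Big)\le\frac12\Big(1+\frac r{k+k'-r}\Big)=\frac1{1+q}. \tag{B.1}$$

### B.1. Boxes with $q\le3/4$

The outputs of plain measurements depend only on $\Sigma'$. By (B.1), a fixed $\Sigma'$ agrees with all of them with probability at most
$$\Big(\frac{1+2\lambda q}{1+q}\Big)^m\le2^{-1.06qm}\le2^{-0.52\nu L}.$$
Here we used $\lambda\le0.0025$ and $\log(1+q)\ge1.076q$ on $[0,3/4]$.

Since $k'\le k$, at most $\nu/2$ elements of $\Sigma'$ lie outside $\Sigma$. For given $\nu$, the number of choices of $\Sigma'$ is therefore at most
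$$(\nu+1)(2J)^{\nu/2}k^\nu\le2^{\nu L/2+O(\nu\log L)}.$$
Summing over $\nu\ge1$, some box of this kind is compatible with probability at most $e^{-cL}$.

### B.2. Ambiguous measurements

Call a measurement *ambiguous* for a box if its output is not constant on the box. We claim that
$$\mathbb P(\text{ambiguous})\le\frac{\kappa s}{10K}+O(L^{-2}). \tag{B.2}$$

For a standard Gaussian vector $g$, a vector $v\ne0$ and numbers $e_c\ge0$,
$$\mathbb P\Big(|g\cdot v|\le\sum_ce_c|g_c|\Big)\le\frac{2\sum_ce_c}{|v|}. \tag{B.3}$$
To see this, we may assume $|v|=1$ and $\sum e_c\le1/2$. Write $g=Gv+g^\perp$ with $G$ independent of $g^\perp$. The event implies $|G|\le2\sum e_c|g_c^\perp|$, which has probability at most $(4/\pi)\sum e_c$.

A plain measurement is never ambiguous. Neither is a measurement with $b_c=0$ for all $c\in S'$. In the other cases, condition on $b$ and $\tau$. Throughout the box, the head lies within $\sum_ce_c|g_c|$ of $g\cdot v$, where:

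- $v_c=0$ and $e_c=2\eta tb_c$ if the measurement is locating and $c\in R$;
- $|v_c|=b_c|z'_c|$ and $e_c=\Delta b_c$ for every other $c\in S'$.

By (B.3), the conditional probability of ambiguity is at most
$$\sum_{c\in S':\,b_c\ne0}\min\{1,2e_c/|v|\},$$
where each term is read as 1 if $v=0$. A term of the second kind is at most $2\Delta/|z'_c|\le2L^{-2}$. These terms contribute $O(L^{-2})$ in expectation.

For terms of the first kind, note that $x'$ has at least $K/2$ cells with $|z'_c|\ge1/2$, all outside $R$. With probability at least $1-e^{-\Lambda/2}$, one of them has nonzero weight, and then $|v|\ge t/2$. This event is independent of the weights on $R$. Each $c\in R$ thus contributes at most $(1+\Lambda)(e^{-\Lambda/2}+8\eta)/K$ in expectation. Multiplying by $\lambda s$ and using (9) proves (B.2).

### B.3. Boxes with $q>3/4$

Now $r<(k+k')/8$, so the bound in (B.1) is at most $\frac12(1+0.58a/K)$.

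For a locating or comparing measurement, consider the event that some cell of $S\cap S'$ has $b_c\ne0$, or is first among $S$ in the order, or is first among $S'$. Its probability is at most $(\Lambda+4)a/K$. Outside this event, the two outputs depend on the variables $(g_c,\sigma_c)$ of disjoint sets of cells, and they are independent fair signs.

Averaging over the three types, $x$ and $x'$ give the same output with probability at most $\frac12(1+0.6a/K)$. For a compatible box, every measurement either gives the same output on $x$ and $x'$ or is ambiguous. By (B.2), $m\le KL$ and $\log(1+u)\le1.45u$,
$$\log\mathbb P(\text{compatible})\le-m+0.87aL+0.29\kappa sL+O(K). \tag{B.4}$$

We next count the boxes with given $a$ and $k'$. The common cells, the set $R$ and the intervals can be chosen in $2^{O(K\log L)}$ ways. The other cells can be chosen in at most
$$\binom J{k'-a}\le e^K(J/K)^{k'-a}=e^K(\rho V)^{-(k'-a)}$$
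ways, and the positions in $V^{k'-s}$ ways. Since $\kappa L\le\log V\le0.1L$, the logarithm of the count is at most
$$KL-0.9aL-\kappa sL+O(K\log L). \tag{B.5}$$

The sum of (B.4) and (B.5) is at most
$$c_1tKL-0.7\kappa sL+O(K\log L)\le-0.1\kappa\eta\,tKL+O(K\log L).$$
Because $tL\ge L^{1/3}$, this is below $-K$ for large $L$. A union bound over $a$ and $k'$, together with section B.1, proves Lemma 2. ∎

## Appendix C. Recovery of the positions

Let the entry of cell $c$ be at position $i$, with $|z_c|\ge4\sqrt\Lambda\,t$. The number $n_c$ of locating measurements in which $c$ is selected is binomial with mean at least $0.99\lambda L$. Thus $n_c\ge\lambda L/2$ with probability at least $1-e^{-cL}$. Condition on the set of these measurements.

For $j\ne i$ in the cell, the outputs do not depend on the signs $\tau_j$. Hence $T_j$ is a sum of $n_c$ independent fair signs.

For $j=i$, write the head as $g_c\tau_iz_c+W$, where $W$ is symmetric and independent of the first term. Each summand of $T_i$ has mean $\mathbb P(|W|<|g_cz_c|)$. With probability at least $1/3$, no other occupied cell is selected. Given this, $\mathbb EW^2\le2\Lambda t^2$, so $|W|<2\sqrt\Lambda\,t$ with probability at least $1/2$. Independently, $|g_c|\ge1/2$ with probability above $0.6$. The mean is therefore at least $0.1$.

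By Hoeffding's inequality, $T_i>n_c/20>T_j$ for all $j\ne i$, except with probability $Ve^{-n_c/800}$. When $n_c\ge\lambda L/2$, this is at most $e^{-cL}$, because $\kappa=10^{-4}\lambda$. A union bound over the $O(L^6)$ occupied cells proves Lemma 3. ∎

## Appendix D. Recovery of the amplitudes

In this appendix, $i$ and $j$ denote cells of $S$, and $z\in\mathbb R^k$.

With probability at least $\lambda/6$, a measurement is comparing and has exactly two cells of $S$ in its head. Except with probability $e^{-cKL}$, there are at least $2n_1$ such measurements, where $n_1=\lfloor\lambda KL/20\rfloor$. Take the first $2n_1$, and order the two cells of each by a fair coin. They are independent samples
$$\big(i,\ j,\ g,\ g',\ \mathrm{sign}(gz_i+g'z_j)\big),$$
with $(i,j)$ uniform among distinct pairs and $g,g'$ standard Gaussian.

The first half of the samples gives a pilot estimate that is accurate on average. The second half corrects it coordinate by coordinate.

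We use the distance $d(a,b)=|\arctan a-\arctan b|$. Multiplying both arguments by a number of modulus in $[1/3,3]$ changes $d$ by a factor of at most 3.

### D.1. The pilot estimate

Apply Lemma 1 to the first $n_1$ samples, with $\beta=k$ and with $\mathcal W$ the set of vectors having no zero entry. With probability at least $1-e^{-k}$, the estimate $u$ satisfies
$$\frac1{k(k-1)}\sum_{i\ne j}\angle\big((z_i,z_j),(u_i,u_j)\big)\le\frac CL. \tag{D.1}$$
Rescale $u$ so that the median of the $|u_i|$ is 1, and set $Q=\{j:1/3\le|u_j|\le3\}$. We show that (D.1) implies, for some $\gamma\in[0.9,2.5]$,
$$\frac1k\sum_id(\gamma z_i,u_i)\le\frac CL,\qquad |Q|\ge k/4. \tag{D.2}$$

At least $0.29k$ indices have $|z_j|\in[1/2,1]$. For one of them, the average over $i$ of the angle in (D.1) is at most $C/L$. Fix this $j$ and put $\gamma=u_j/z_j$.

If $\gamma<0$, the angle would be at least $\arctan(1/2)$ whenever $|z_i|\le1$, which is impossible for large $L$. So $\gamma>0$, and the angle equals $d(z_i/z_j,\,u_i/(\gamma z_j))$. Hence the average of $d(z_i,u_i/\gamma)$ is at most $C/L$.

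In particular, this distance is at most $0.01$ for all but $O(k/L)$ indices. By condition 5 of typicality, the median of $|u_i|/\gamma$ then lies in $[0.4,1.1]$, so $\gamma\in[0.9,2.5]$. Moreover, all but $O(k/L)$ of the indices with $|z_i|\in[1/2,1]$ belong to $Q$. This proves (D.2).

### D.2. Coordinatewise correction

Condition on a pilot estimate satisfying (D.2), and put $\zeta=\gamma z$. The vectors $\zeta$ and $z$ produce the same labels.

For a given $i$, use those samples of the second half whose first index is $i$ and whose second index $j$ lies in $Q$. Each reveals $\mathrm{sign}(\zeta_i-X\zeta_j)$, where $X=-g'/g$ is standard Cauchy. A trial value $a$ predicts this sign by $\mathrm{sign}(a-Xu_j)$, and we call $Xu_j$ the *threshold* of the sample.

Let $\hat\zeta_i\in[-3L^{1/4},3L^{1/4}]$ minimize the number of wrong predictions. Step 3 of the algorithm returns
$$\tilde z=\sqrt K\,\hat\zeta/|\hat\zeta| .$$

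Let $B_i$ be the number of wrong predictions made by the true value $\zeta_i$. Given $j\in Q$, such a mistake has probability
$$\tfrac1\pi\angle\big((\zeta_i,\zeta_j),(\zeta_i,u_j)\big)\le\min\{1,3|\zeta_j-u_j|\}\le C\,d(\zeta_j,u_j).$$
By (D.2), $B_i$ is binomial with mean at most $Cn_1/(kL)\le C$.

For $j\in Q$, the threshold has density at least $1/(3\pi(1+a^2))$ at $a$. Since $|Q|\ge k/4$, the number of thresholds in a fixed interval of $d$-length $\epsilon$ is binomial with mean at least $c\epsilon L$.

The values $\zeta_i$ and $\hat\zeta_i$ predict differently at every threshold strictly between them. By minimality, there are at most $2B_i$ such thresholds. So if $d(\hat\zeta_i,\zeta_i)>\epsilon$, one of the at most two open intervals of $d$-length $\epsilon$ with endpoint $\zeta_i$ contains at most $2B_i$ thresholds. Chernoff bounds for these counts and for $B_i$ give
$$\mathbb P\big(d(\hat\zeta_i,\zeta_i)>\epsilon\big)\le Ce^{-c\epsilon L}\qquad(\epsilon>0). \tag{D.3}$$

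To return to Euclidean distance, use the identity
$$|a-b|=\sqrt{1+a^2}\,\sqrt{1+b^2}\,\sin d(a,b).$$
Put $A_i=\sqrt{1+\zeta_i^2}\le3L^{1/4}$. If $d(\hat\zeta_i,\zeta_i)\le1/(2A_i)$, the identity gives $|\hat\zeta_i-\zeta_i|\le2A_i^2\,d(\hat\zeta_i,\zeta_i)$. By (D.3), the opposite event has probability at most $Ce^{-cL^{3/4}}$, and the error is always at most $6L^{1/4}$. Therefore
$$\mathbb E(\hat\zeta_i-\zeta_i)^2\le C(1+z_i^4)/L^2 .$$

Summing over $i$ and using condition 2 of typicality gives $\mathbb E|\hat\zeta-\zeta|^2\le CK/L^2$. By (3),
$$|\tilde z-z|\le2\sqrt K\,\frac{|\hat\zeta-\zeta|}{|\zeta|}+\big|\sqrt K-|z|\big|\le C|\hat\zeta-\zeta|+\frac{\sqrt K}L .$$
The events excluded above have probability at most $e^{-cK}$, and $|\tilde z-z|^2\le CK$ on them. This proves Lemma 4. ∎
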